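# On the Strictly Complementary Slackness Relation in Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman and Tucker proved that a solvable linear program has a strictly complementary pair of solutions, and Norde proved the corresponding result for bimatrix games. We determine when Kakutani's fixed point theorem has such a strict form. Consider a finite system $x_i\in\Phi_i(x)$ on compact convex sets of finite positive dimension, where each $\Phi_i$ has a closed graph and nonempty convex values. A digraph prescribes the variables on which $\Phi_i$ may depend, and for $i$ in a prescribed set $S$ the values of $\Phi_i$ are faces. Every such system has a solution with $x_i$ in the *relative interior* of $\Phi_i(x)$ for all $i\in S$ if and only if each directed cycle contains an even number of nodes of $S$ and the convex sets at these nodes are polytopes. Under this condition, every isolated set of solutions of nonzero index contains a strict solution. Consequently, all finite games on a given digraph have quasi-strict equilibria exactly when the digraph has no odd directed cycle. For bipartite graphs and rational payoff tables, approximating such an equilibrium belongs to $\mathrm{FIXP}_a$.

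**Key words:** Strict complementarity, Kakutani's theorem, relative interior, quasi-strict equilibrium, graphical games, fixed point index.

## 1 Introduction

Let $A$ be an $m\times n$ matrix, and take the pair of linear programs

$$
(P)\quad \min\{c^Tx:\ Ax\ge b,\ x\ge 0\},\qquad
(D)\quad \max\{b^Ty:\ A^Ty\le c,\ y\ge 0\},
$$

with slack vectors $r(x)=Ax-b$ and $s(y)=c-A^Ty$.

**Lemma 1** *If both programs are feasible, then they have optimal solutions with $x+s(y)>0$ and $y+r(x)>0$.*

Proof. See Goldman and Tucker [11]. □

Balinski and Tucker [2] constructed such a pair from a staircase tableau, and Zhang [20] showed that the tableau can be recovered from the pair in strongly polynomial time. His algorithms rest on the position of the pair in the relative interiors of the optimal faces. This makes it natural to ask which properties of linear programming are responsible for the existence of these relative interior solutions.

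Game theory shows that duality is not one of them. Following Harsanyi [13], an equilibrium is called *quasi-strict* if every pure best reply has positive probability. Norde [17] proved that every bimatrix game has such an equilibrium. Further proofs were given by Fujimoto, Karunathilake and Ranade [9] and by Hansen and Nie [12], who also showed that finding one is PPAD-complete. With three players existence fails; see Brandt and Fischer [4]. In the theory of closed covers, Kannai and Wooders [14] obtained a strictly balanced form of the KKMS theorem.

We shall show that on bounded domains linearity is not needed either. What matters is that the slack paired with $x$ depends only on $y$, and the slack paired with $y$ depends only on $x$. For instance, let $s:[0,1]^m\to\mathbb R^n$ and $r:[0,1]^n\to\mathbb R^m$ be *arbitrary* continuous maps. Our results give $x$ and $y$ such that

$$
x_j=0,\quad 0<x_j<1,\quad x_j=1\qquad\text{according as}\qquad s_j(y)>0,\quad s_j(y)=0,\quad s_j(y)<0,
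$$

and the same relations hold between $y$ and $r(x)$.

The main theorem allows any number of blocks of variables and any pattern of dependence. Strictness is demanded of some blocks, while the others obey ordinary Kakutani conditions. We prove that a strict solution is guaranteed precisely when each cycle of dependence passes through an even number of blocks of the first kind, and these blocks range over polytopes. The theorem contains Kakutani's theorem, Lemma 1, Norde's theorem, and Richardson's theorem on kernels of digraphs [18]. It also determines which interaction graphs guarantee quasi-strict equilibria in games with many players.

The proof uses a rapidly decreasing sequence of thresholds, modelled on the multipliers $1\gg\delta_1\gg\delta_2\gg\cdots$ of [2] and [20]. We couple variables to their slacks so that a gap among the primal quantities faces a gap among the dual quantities, and then round the two sides independently. Separating variables at a large gap is familiar from interior point methods [19], and the rounding is an instance of the principle that "almost" implies "near" [1]. The result is an existence theorem, and it does not supply a polynomial-time algorithm.

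Section 2 formulates the problem and proves that the cycle condition is necessary. Section 3 contains two approximation lemmas. The new construction and the main theorem are in Section 4, and their consequences in Section 5. Concluding remarks follow in Section 6.

All spaces are finite-dimensional and carry the maximum norm. We write $\operatorname{ri}C$ for the relative interior of a convex set $C$, and count $C$ among its own faces. Cycles are directed, and a loop is a cycle of length one. For a product $X=\prod_iX_i$ and an index set $K$, we write $X_K=\prod_{i\in K}X_i$ and $x_K=(x_i)_{i\in K}$.

## 2 Strictly Complementary Slackness and Odd Cycles

A *pattern* consists of a finite digraph $G$, a set $S$ of its nodes, and a compact convex set $X_i$ of positive dimension for each node $i$. Put $X=\prod_iX_i$. A *system* with this pattern assigns to every node $i$ and every $x\in X$ a set $\Phi_i(x)\subseteq X_i$ such that:

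(a) $\Phi_i$ has a closed graph and nonempty convex values;

(b) $\Phi_i(x)$ depends only on those $x_j$ for which $j\to i$ is an arc;

(c) if $i\in S$, then $\Phi_i(x)$ is a face of $X_i$.

A point $x$ is a *solution* if $x_i\in\Phi_i(x)$ for all $i$. It is a *strict solution* if, in addition, $x_i\in\operatorname{ri}\Phi_i(x)$ for all $i\in S$.

Suppose that $i\in S$ and that $X_i$ is a polytope with vertex set $V_i$. A *slack function* for $v\in V_i$ is a continuous function $u_v:X\to[0,1]$ which depends only on the in-neighbours of $i$ and satisfies

$$u_v(x)=0\iff v\in\Phi_i(x).$$

One always exists. The set $C_v=\{x:v\in\Phi_i(x)\}$ is closed, so we may take $u_v(x)=\min\{1,\operatorname{dist}(x,C_v)\}$, with $u_v=1$ if $C_v$ is empty. At every $x$, some $v\in V_i$ has $u_v(x)=0$.

**Lemma 2** *In this situation, $x_i\in\operatorname{ri}\Phi_i(x)$ if and only if $x_i=\sum_{v\in V_i}\lambda_vv$ for a probability vector $\lambda$ with*

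$$\lambda_vu_v(x)=0\quad\text{and}\quad\lambda_v+u_v(x)>0\qquad(v\in V_i).$$

Proof. The displayed relations say that the support of $\lambda$ is the vertex set of $\Phi_i(x)$. The relative interior of a polytope consists of the convex combinations that give positive weight to all its vertices. □

We call a pattern *even* if it satisfies both of the following conditions.

**(E1)** Every cycle contains an even number of nodes of $S$.

**(E2)** If $i\in S$ lies on a cycle, then $X_i$ is a polytope.

The next lemma explains the need for (E2).

**Lemma 3** *Let $C$ be a compact convex set which is not a polytope. There are linear functions $\ell_t$, depending continuously on $t\in[0,1]$, such that for every $t>0$ the functions $\ell_t$ and $\ell_0$ have no common maximizer on $C$.*

Proof. Klee [15] proved that a compact convex set is a polytope if all its linear images in the plane are polytopes. Choose a linear map $\pi$ into $\mathbb R^2$ for which $\pi(C)$ is not a polytope. Let $F(\varphi)$ be the set of maximizers of $(\cos\varphi,\sin\varphi)\cdot\pi(x)$ on $C$.

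It suffices to find an angle $\varphi$ and a sign such that $F(\varphi)\cap F(\varphi\pm t)=\emptyset$ for all $t\in(0,1]$. Suppose that there are none. A point of $F(\varphi)\cap F(\varphi\pm t)$ is a maximizer for all intermediate angles, since the intermediate directions are nonnegative combinations of the two end directions. Hence every angle has a neighbourhood throughout which one of two fixed points is a maximizer. Finitely many such neighbourhoods cover the circle. Thus $\pi(C)$ has the support function of a finite set and is a polytope, a contradiction. □

**Theorem 1** *If a pattern is not even, then some system with this pattern has no strict solution.*

Proof. If (E1) fails, choose a cycle with an odd number of nodes of $S$. Otherwise choose a cycle through a node $e\in S$ for which $X_e$ is not a polytope, and call $e$ exceptional. In either case the cycle has an odd number of nonexceptional nodes in $S$. Off the cycle, put $\Phi_i\equiv X_i$.

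For each node $i$ on the cycle, choose a nonconstant affine function $h_i$ with minimum zero on $X_i$, and let $F_i$ be its zero set in $X_i$. At an exceptional node take $h_e=\max_{X_e}\ell_0-\ell_0$, with $\ell_t$ from Lemma 3. Let $j$ be the predecessor of $i$ on the cycle and put $t=\min\{1,h_j(x_j)\}$. Define $\Phi_i$ as follows.

- If $i\notin S$, let $\Phi_i(x)=\{(1-t)a_i+tb_i\}$ for fixed points $a_i\in F_i$ and $b_i\in X_i\setminus F_i$.
- If $i$ is exceptional, let $\Phi_i(x)$ be the set of maximizers of $\ell_t$ on $X_i$.
- Otherwise, let $\Phi_i(x)=X_i$ when $t=0$, and $\Phi_i(x)=F_i$ when $t>0$.

Conditions (a)–(c) hold. Suppose that $x$ is a strict solution. In the first two cases, $h_i(x_i)>0$ if and only if $h_j(x_j)>0$. In the third case, $h_i(x_i)>0$ if and only if $h_j(x_j)=0$, because $F_i$ does not meet $\operatorname{ri}X_i$. Going once around the cycle therefore reverses the truth of "$h_i(x_i)>0$" an odd number of times, which is impossible. □

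A *splitting* of a node set $K$ is a partition into two possibly empty *sides* $K^0,K^1$ with the following property. An arc $j\to i$ inside $K$ joins different sides if $i\in S$, and stays on one side if $i\notin S$.

**Lemma 4** *Under (E1), every strongly connected component of $G$ has a splitting.*

Proof. Fix a root in the component. Define the side of $i$ as the parity of the number of times a walk from the root to $i$ enters a node of $S$. Two such walks can be closed up by the same return walk. A closed walk decomposes into cycles, so (E1) shows that the two parities agree. Extending a walk by one arc gives the required property. □

## 3 Two Approximation Lemmas

The first lemma rounds small values to zero, provided that they are well separated from the remaining values (cf. [1]).

**Lemma 5** *Let $p_v$, $v\in V$, be finitely many continuous nonnegative functions on a compact set $Y$, and let $\eta,\theta>0$. Every sufficiently small $\delta>0$ has the following property. If $y\in Y$ and $T\subseteq V$ satisfy*

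$$p_v(y)\le\delta\quad(v\in T),\qquad p_v(y)\ge\theta\quad(v\notin T),$$

*then there is $y'\in Y$ with $\|y'-y\|\le\eta$ and*

$$p_v(y')=0\quad(v\in T),\qquad p_v(y')\ge\theta\quad(v\notin T).$$

Proof. Otherwise there are counterexamples $(y^k,T^k)$ for a sequence $\delta_k\to0$. Pass to a subsequence on which $T^k$ is constant and $y^k$ converges. Its limit serves as $y'$ for all large $k$, a contradiction. □

The second lemma is standard.

**Lemma 6** *Let $\Psi$ be a correspondence from a compact convex set $X$ to itself, with a closed graph and nonempty convex values, and let $\eta>0$. There is a continuous map $f:X\to X$ whose graph lies within distance $\eta$ of the graph of $\Psi$, and which has finitely many fixed points, each within distance $\eta$ of a fixed point of $\Psi$.*

Proof. We work in the affine hull of $X$. By Cellina's theorem [5], every neighbourhood of the graph of $\Psi$ contains the graph of a continuous self-map of $X$. Contract this map slightly towards an interior point and approximate it by a polynomial map $f_0$, still with values in the interior.

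By Sard's theorem, $x\mapsto f_0(x)-x$ has arbitrarily small regular values $w$. For such a $w$, the map $f=f_0-w$ sends $X$ into itself. Its fixed points are isolated, hence finite in number.

Finally, as the distance between the graphs tends to zero, every limit of fixed points of such maps is a fixed point of $\Psi$. The last assertion therefore holds once this distance is small enough. □

## 4 The New Construction

We say that a correspondence $\Psi_i$ is *$\eta$-close* to $\Phi_i$ if every point of its graph lies within distance $\eta$ of the graph of $\Phi_i$.

We first treat a node set $K$ which has a splitting, and for which $X_i$ is a polytope whenever $i\in K\cap S$. Let $U$ be the set of remaining nodes. We write points of $X$ as $(z,x)\in X_U\times X_K$ and regard $z$ as a parameter. Call $x$ *strict for $z$* if $(z,x)$ meets the requirements of a strict solution at all nodes of $K$.

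Let $V^c$ be the disjoint union of the vertex sets $V_i$ over $i\in K^c\cap S$. Put

$$V=V^0\cup V^1,\qquad N=|V|,\qquad M=2N+2,$$

and fix slack functions $u_v$ for $v\in V$.

**The Threshold Construction (TC)**

- Input: a number $\eta>0$ and a finite set $Z\subseteq X_U$.
- Output: a correspondence $\Psi_K=\prod_{i\in K}\Psi_i$ from $X$ to $X_K$.

**Step 0** Choose $\gamma>0$ with the following property. If $i\in K\cap S$, $(z,x)\in X$, and a probability vector $\lambda$ on $V_i$ satisfies $\min\{\lambda_v,u_v(z,x)\}\le\gamma$ for all $v\in V_i$, then $((z,x),\sum_v\lambda_vv)$ lies within distance $\eta$ of the graph of $\Phi_i$.

**Step 1** For $z\in Z$ and $c\in\{0,1\}$, let $Y^c(z)$ be the set of tuples $(x_{K^c},(\lambda_v)_{v\in V^c})$ such that

- for $i\in K^c\cap S$, the vector $(\lambda_v)_{v\in V_i}$ is a probability vector and $x_i=\sum_{v\in V_i}\lambda_vv$;
- for $i\in K^c\setminus S$, we have $x_i\in\Phi_i(z,x)$.

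On $Y^c(z)$ define

$$
p^c_v=\begin{cases}\lambda_v,&v\in V^c,\\ u_v(z,x),&v\in V^{1-c}.\end{cases}
$$

**Step 2** Put $\theta_0=1$. For $k=0,\dots,M-1$, choose $0<\theta_{k+1}\le\min\{\gamma,\theta_k/(N+2)\}$ so small that the conclusion of Lemma 5 holds with $\theta=\theta_k$, $\delta=\theta_{k+1}$ and tolerance $\eta$, for each set $Y^c(z)$ and its functions $p^c_v$.

**Step 3** Let $g:[0,1]\to[\theta_M,1]$ be the continuous nonincreasing function which equals $1$ on $[0,\theta_M]$, is affine between consecutive thresholds, and satisfies

$$g(\theta_k)=\theta_{M-k}\qquad(0\le k\le M).$$

**Step 4** For $i\in K\setminus S$ put $\Psi_i=\Phi_i$. For $i\in K\cap S$ put

$$
\Psi_i(z,x)=\Big\{\sum_{v\in V_i}\lambda_v(z,x)\,v\Big\},\qquad
\lambda_v(z,x)=\frac{g(u_v(z,x))}{\sum_{w\in V_i}g(u_w(z,x))}.
$$

**Remark 1** Step 0 is possible by compactness. A limit of counterexamples with $\gamma\to0$ would satisfy $\lambda_vu_v=0$ for all $v\in V_i$, and would thus give a point of the graph of $\Phi_i$.

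The definitions in Step 1 make sense because of the splitting. For fixed $z$, both $\Phi_i(z,x)$ with $i\in K^c\setminus S$ and $u_v(z,x)$ with $v\in V^{1-c}$ depend on $x_{K^c}$ alone. The sets $Y^c(z)$ are compact and there are finitely many of them, so Step 2 is possible.

**Theorem 2** *The output of (TC) has the following properties.*

*1). Each $\Psi_i$ has a closed graph and nonempty convex values, and is $\eta$-close to $\Phi_i$.*

*2). If $z\in Z$ and $x\in\Psi_K(z,x)$, then some $x'$ with $\|x'-x\|\le\eta$ is strict for $z$.*

Proof. We omit the argument $(z,x)$. Each $V_i$ contains a vertex of slack zero, so the denominator in Step 4 lies between $1$ and $N$. Hence

$$g(u_v)/N\le\lambda_v\le g(u_v).\tag{1}$$

If $u_v>\theta_1$, then $\lambda_v\le\theta_{M-1}\le\theta_1$. Thus $\min\{\lambda_v,u_v\}\le\gamma$ always holds, and Step 0 gives closeness. The rest of 1) is immediate.

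Now let $z\in Z$ and $x\in\Psi_K(z,x)$. For $c=0,1$, the tuple $y^c=(x_{K^c},(\lambda_v)_{v\in V^c})$ belongs to $Y^c(z)$.

We claim that some $k\in\{0,2,\dots,2N\}$ satisfies

$$
u_v\notin(\theta_{k+2},\theta_k)\quad(v\in V^1),\qquad
u_v\notin(\theta_{M-k},\theta_{M-k-2})\quad(v\in V^0).
$$

For a fixed $v$, the open intervals belonging to different $k$ are disjoint. Each of the $N$ vertices therefore excludes at most one of the $N+1$ candidates, which proves the claim.

Fix such a $k$. By (1), the monotonicity of $g$, and Step 2, every vertex falls under one of four cases:

| vertex | slack | weight |
|---|---|---|
| $v\in V^0$ | $u_v\le\theta_{M-k}$ | $\lambda_v\ge\theta_k/N\ge\theta_{k+1}$ |
| $v\in V^0$ | $u_v\ge\theta_{M-k-2}$ | $\lambda_v\le\theta_{k+2}$ |
| $v\in V^1$ | $u_v\le\theta_{k+2}$ | $\lambda_v\ge\theta_{M-k-2}/N\ge\theta_{M-k-1}$ |
| $v\in V^1$ | $u_v\ge\theta_k$ | $\lambda_v\le\theta_{M-k}$ |

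Let $T$ consist of the vertices in the second and third rows. The table gives

$$
\begin{array}{lll}
p^0_v(y^0)\le\theta_{k+2},&\quad p^1_v(y^1)\ge\theta_{M-k-1}&\quad(v\in T),\\[2pt]
p^0_v(y^0)\ge\theta_{k+1},&\quad p^1_v(y^1)\le\theta_{M-k}&\quad(v\notin T).
\end{array}
$$

By Step 2 we may apply Lemma 5 to $y^0$ with the set $T$, and to $y^1$ with the set $V\setminus T$. The two tuples have no variable in common, so the rounded tuples combine into a point $x'$ with weights $\lambda'$, where $\|x'-x\|\le\eta$.

After rounding, $p^0_v$ vanishes exactly on $T$, and $p^1_v$ vanishes exactly off $T$. Hence exactly one of $\lambda'_v$ and $u_v(z,x')$ is zero for every $v$. Lemma 2 gives $x'_i\in\operatorname{ri}\Phi_i(z,x')$ for $i\in K\cap S$. For $i\in K\setminus S$ we have $x'_i\in\Phi_i(z,x')$, because the rounded tuples remain in $Y^0(z)$ and $Y^1(z)$. □

The thresholds were chosen for finitely many parameters only. To combine the components of $G$, we therefore keep the number of fixed points finite at each stage.

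**Theorem 3** *Consider a system with an even pattern, and let $\epsilon>0$. There is a continuous map $f:X\to X$ such that each $f_i$ is $\epsilon$-close to $\Phi_i$, and $f$ has finitely many fixed points, each within distance $\epsilon$ of a strict solution.*

Proof. We use induction on the number of strongly connected components. With no nodes, $X$ is a single point and there is nothing to prove.

Let $K$ be a component that no arc leaves, let $U$ be its complement, and put $\eta=\epsilon/4$. The nodes of $U$ form a system with an even pattern. Let $f_U$ be the map given by induction for tolerance $\eta$. Denote its fixed points by $z^1,\dots,z^m$, and choose strict solutions $s^j$ of the system on $U$ with $\|s^j-z^j\|\le\eta$.

Choose disjoint balls of radius at most $\eta$ around the points $z^j$. Let $\beta_j$ be a continuous function with values in $[0,1]$ which equals $1$ at $z^j$ and vanishes outside the $j$-th ball. The continuous map

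$$\sigma(z)=z+\sum_j\beta_j(z)(s^j-z)$$

sends $X_U$ into itself, sends $z^j$ to $s^j$, and moves no point by more than $2\eta$.

We next obtain a correspondence $\Psi_K$ with the two properties of Theorem 2 for $Z=\{s^1,\dots,s^m\}$. If $K$ contains a cycle, then each of its nodes lies on a cycle. By (E2) and Lemma 4, we may then use (TC). Otherwise $K$ is a single node $i$ without a loop, and we take $\Psi_i=\Phi_i$. In that case $\Phi_i$ depends only on $z$, and property 2) holds because a convex set lies in the closure of its relative interior.

Define

$$\Psi(z,x)=\{f_U(z)\}\times\Psi_K(\sigma(z),x).$$

This correspondence has a closed graph and nonempty convex values, and each of its components is $3\eta$-close to the corresponding $\Phi_i$. If $(z,x)$ is a fixed point, then $z=z^j$ for some $j$, and $x\in\Psi_K(s^j,x)$. Hence $x$ is within distance $\eta$ of a point $x'$ that is strict for $s^j$. The point $(s^j,x')$ is a strict solution of the whole system, within distance $\eta$ of $(z,x)$.

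Lemma 6, applied to $\Psi$ with tolerance $\eta$, now gives $f$. □

Call a set $C$ of solutions *isolated* if it is both open and closed in the set of all solutions. It then has a fixed point index with respect to $\Phi=\prod_i\Phi_i$. We need one standard property of the index [16]. If the index of $C$ is nonzero and $O$ is a neighbourhood of $C$ whose closure contains no other solution, then every continuous self-map of $X$ with graph sufficiently near the graph of $\Phi$ has a fixed point in $O$.

Theorems 1 and 3 together give the main result.

**Theorem 4** *Every system with a given pattern has a strict solution if and only if the pattern is even. If the pattern is even, then every isolated set of solutions with nonzero index contains a strict solution.*

Proof. Necessity is Theorem 1. For sufficiency, the map of Theorem 3 has a fixed point by Brouwer's theorem, and there is a strict solution near it.

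Let $C$ be isolated and of nonzero index. Choose a neighbourhood $O$ of $C$ at positive distance from all other solutions, and let $f^\epsilon$ be the map of Theorem 3. As $\epsilon\to0$, every limit of points on the graphs of the maps $f^\epsilon$ lies on the graph of $\Phi$, since each $\Phi_i$ has a closed graph. By compactness, the graph of $f^\epsilon$ eventually lies in any given neighbourhood of the graph of $\Phi$.

So for small $\epsilon$ the map $f^\epsilon$ has a fixed point in $O$, and a strict solution lies within distance $\epsilon$ of it. By the choice of $O$, that solution belongs to $C$ when $\epsilon$ is small enough. □

**Remark 2** For $S=\emptyset$ every pattern is even, and the existence statement is Kakutani's theorem.

**Remark 3** Let $G$ have no odd cycle, let $S$ contain all nodes, and let $X_i=[0,1]$. Put $\Phi_i(x)=[0,1]$ if $x_j=0$ for all in-neighbours $j$ of $i$, and $\Phi_i(x)=\{0\}$ otherwise. The support of a strict solution is an independent set that sends an arc to every other node. Up to reversal of the arcs, this is Richardson's theorem [18].

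## 5 Consequences for Games

A *finite game on $G$*, where $G$ has no loops, has one player at each node. Each player has finitely many actions, and at least two. The payoff of player $i$ is an arbitrary function of the actions of $i$ and of the in-neighbours of $i$. An undirected edge is read as two opposite arcs.

**Theorem 5** *Every finite game on $G$ has a quasi-strict equilibrium if and only if $G$ has no odd cycle. In that case, every component of equilibria with nonzero index contains one. For an undirected graph, the condition is that it be bipartite.*

Proof. Let $X_i$ be the simplex of mixed strategies, let $\Phi_i$ be the best reply correspondence, and let $S$ contain all players. The strict solutions are the quasi-strict equilibria. The equilibrium set is semialgebraic, so it has finitely many components and each is isolated. Theorem 4 gives the positive statements.

Conversely, take an odd cycle and give each player on it the actions $0$ and $1$. A player receives $-1$ if both she and her predecessor choose $1$, and receives $0$ otherwise. Players off the cycle receive $0$. In a quasi-strict equilibrium, a player on the cycle uses action $1$ with positive probability exactly when her predecessor does not. This is impossible. □

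**Remark 4** If $G$ is bipartite and each payoff is a sum of two-player terms, existence follows from [17] by merging each side into one player. This reduction is unavailable in Theorem 5, where expected payoffs may contain products of the probabilities of several neighbours.

**Remark 5** Let $B$ be skew-symmetric, and consider the two-player game with payoffs $x^TBy$ and $y^TBx$. At an equilibrium both payoffs are nonnegative, since either player can copy the other. They add up to zero, so $Bx\le0$ and $By\le0$. At a quasi-strict equilibrium, $w=x+y\ge0$ therefore satisfies $Bw\le0$ and $w-Bw>0$. This is Tucker's theorem on skew-symmetric matrices, from which Lemma 1 is derived in [11].

On a bipartite graph the thresholds can be written down explicitly. Recall from [7] that $\mathrm{FIXP}_a$ consists of the search problems reducible in polynomial time to the following one. Given a circuit over $+,-,\times,/,\max,\min$ that defines a continuous self-map of a rational polytope, find a point within a prescribed distance of a fixed point. Approximating an equilibrium of a three-player game in this sense is complete for the class. The use of quantifier elimination and repeated squaring below follows [6].

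**Theorem 6** *Given a finite game on a bipartite graph by rational payoff tables, and a rational $\epsilon>0$, the problem of finding a point within distance $\epsilon$ of a quasi-strict equilibrium belongs to $\mathrm{FIXP}_a$.*

Proof. Scale the payoffs into $[0,1]$. Let $N$ be the total number of actions, and let $L\ge N$ bound the bit length of the scaled tables and of $\epsilon$. Apply (TC) with $K=S$ the set of all players, with the bipartition as splitting, and with $\eta=\epsilon/2$. For $u_v$ take the best reply payoff minus the payoff of action $v$. We omit $\gamma$, which was used only for part 1) of Theorem 2.

We claim that Step 2 may use

$$\theta_k=2^{-L2^{qk}}\qquad(1\le k\le M)$$

for a suitable integer $q=O(N^3)$. Fix a side, a set $T$, and $\theta=\theta_k$ with $0\le k<M$. The property in Lemma 5 is then a formula in the free variable $\delta$, with one universal and one existential block of $O(N)$ variables. Its polynomials have degree at most $N$, and integer coefficients of $O(L2^{qk})$ bits after denominators are cleared.

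By quantifier elimination [3, Theorem 14.16], this formula is equivalent to a Boolean combination of sign conditions on integer polynomials in $\delta$, with coefficients of at most $L2^{qk}N^{O(N^2)}$ bits. By Cauchy's bound, their nonzero roots have absolute value at least $2^{-L2^{qk}N^{O(N^2)}}$. The formula holds for all small $\delta>0$, and its truth value cannot change before the first positive root. It therefore holds at $\theta_{k+1}$ for a suitable $q=O(N^3)$. The inequality $\theta_{k+1}\le\theta_k/(N+2)$ also holds, and the claim follows.

The thresholds are computed by $qM$ squarings from $2^{-L}$, and

$$
g(u)=\theta_M+\sum_{k=0}^{M-1}(\theta_{M-k-1}-\theta_{M-k})
\max\Big\{0,\min\Big\{1,\frac{\theta_k-u}{\theta_k-\theta_{k+1}}\Big\}\Big\}.
$$

Thus Step 4 defines a continuous self-map of $X$ by a circuit that can be built in polynomial time. By Theorem 2, each of its fixed points is within distance $\epsilon/2$ of a quasi-strict equilibrium. It suffices to approximate a fixed point within distance $\epsilon/2$. □

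We finish with two applications in which the data are not multilinear. They are strict forms of the theorems of Fink [8] and Gale [10].

**Corollary 1** *Every two-player discounted stochastic game with finitely many states and actions has a stationary equilibrium in which, at every state, each player uses exactly the actions that are optimal against the opponent's stationary strategy.*

Proof. Take a node for each pair of a player and a state at which that player has a choice, and put all nodes in $S$. Against a stationary strategy of the opponent, a player faces a discounted decision process whose value vector is continuous in that strategy. Let $\Phi_i$ be the face spanned by the actions attaining the maximum in the Bellman equation at the state concerned. It has a closed graph and depends only on the opponent's nodes. The pattern is even, and Theorem 4 applies. □

In the next statement, $x$ describes a division of a cake into $n$ pieces, and $x\in C_{ij}$ means that piece $j$ is a favourite of agent $i$. For a related result about a single cover, see [14].

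**Corollary 2** *Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$, where $n\ge2$. For each $i=1,\dots,n$, let $C_{i1},\dots,C_{in}$ be closed sets covering $\Delta$, with $x_j>0$ throughout $C_{ij}$. Then there is $x\in\Delta$ with the following property: whenever $x\in C_{ij}$, some permutation $\pi$ with $\pi(i)=j$ satisfies $x\in C_{k\pi(k)}$ for all $k$.*

Proof. Use a star with all nodes in $S$, the variable $x\in\Delta$ at the centre, and a variable $y_i\in\Delta$ at the $i$-th leaf. At that leaf take the face spanned by the unit vectors $e_j$ with $x\in C_{ij}$. At the centre take the face spanned by those $e_j$ for which $d_j=\sum_iy_{ij}$ is smallest. Theorem 4 gives a strict solution.

If $x_j=0$, then $d_j=0$ is smallest, and strictness gives $x_j>0$, a contradiction. So $x>0$, all $d_j$ are equal, and the matrix $(y_{ij})$ is doubly stochastic. By strictness its support is exactly $\{(i,j):x\in C_{ij}\}$. Writing it as a convex combination of permutation matrices proves the claim. □

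Thus there is a single division at which any agent may go first and take any favourite piece, and the other agents can still all receive favourites.

## 6 Conclusions

For finite-dimensional Kakutani systems we have identified the patterns that guarantee strict complementarity: each cycle must contain an even number of face-valued blocks required to be strict, and these blocks must be polyhedral. Once this holds, the data need no linearity or monotonicity, and strict solutions occur in every isolated solution set of nonzero index.

Two features of linear programming are not recovered. The faces containing a strict solution need not be unique, as a coordination game shows. Also, the rounding in Lemma 5 is nonconstructive, and Theorem 6 concerns approximation on bipartite graphs only. We do not know whether computing an exact quasi-strict equilibrium of such a game belongs to FIXP.
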